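\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\SE}{\mathbb{S}_{\Et}}
\newcommand{\J}{\mbf{J}}
\newcommand{\A}{\mbf{A}}
\newcommand{\M}{\mbf{M}}
\newcommand{\X}{\mbf{X}}
\newcommand{\Y}{\mbf{Y}}
\newcommand{\Q}{\mbf{Q}}
\newcommand{\I}{\mbf{I}}
\newcommand{\Gam}{\mbf{\Gamma}}
\newcommand{\Proj}{\mbf{\Pi}}
\newcommand{\Sig}{\mbf{\Sigma}}
\newcommand{\Sighat}{\widehat{\mbf{\Sigma}}}
\newcommand{\Jhat}{\widehat{\mbf{J}}}
\newcommand{\Ni}{\mcal{N}_i}
\newcommand{\Ii}{\mcal{I}_i}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CRB}{\mathrm{CRB}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

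\title{Residual Reflections for Distributed Estimation of Graphical Models at the Cram\'er--Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed estimation of the precision matrix of a Gaussian graphical model with a known graph. Estimators built from local likelihoods avoid global inference, but they lose statistical efficiency, and the usual remedy is to enlarge the neighborhoods. We show that one-hop computations can remove the loss. Each node repeatedly reflects its data vector across the span of its neighbors' vectors and averages its one-hop estimate over time. The resulting estimator is exactly unbiased. On any graph of maximum degree $d\ge1$, with $T\ge 2d+8$ samples and $\tau$ reflections per node on average, its covariance matrix is at most $1+O(\kappa d/T+\kappa/\tau)$ times the centralized Cram\'er--Rao bound, where $\kappa$ is the condition number. The number of variables $p$ does not enter this factor, even through a logarithm, and the cost is linear in $p$. The term $\kappa d/T$ is optimal among unbiased estimators, and no estimator, even a biased and centralized one, is uniformly efficient when $T\ll\kappa d$. The same principle, with shuffles in place of reflections, gives a linear-time estimator for discrete graphical models of bounded degree. It is efficient with a dimension-free sample size whenever the interactions are bounded and the Gibbs sampler has a spectral gap.
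\end{abstract}

\section{Introduction}

In a graphical model every variable interacts directly with only a few others~\cite{lauritzen}. Maximum likelihood estimation does not inherit this locality. On a graph with cycles, the likelihood equations generally couple all the parameters, and solving them requires repeated global inference. This is costly in high dimensions and impractical when each variable is recorded at a different node of a network. The basic question of distributed estimation is how much accuracy must be given up in exchange for local computation.

One line of work replaces the likelihood by a pseudo-likelihood and combines the nodewise estimates~\cite{besag,wieselhero,liu}. These estimators are cheap and consistent, but in general they are not efficient~\cite{liang}. Functional inequalities can be used to bound the loss for pseudo-likelihood and score matching~\cite{koehler}.

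Meng, Wei, Wiesel and Hero~\cite{meng} proposed the relaxed maximum marginal likelihood (RMML) estimator for Gaussian graphical models (GGMs), which fits a model to the $k$-hop neighborhood of each node. Discrete versions appear in~\cite{mizrahi,massam13,massam15}. As the sample size $T$ grows with the dimension $p$ fixed, the variance of RMML is nonincreasing in $k$ and is bounded below by that of the global maximum likelihood (GML) estimator. The experiments in~\cite{meng} show that the gap is often small for $k=2$, but the theory does not show that it closes. Enlarging $k$ is also expensive. If the maximum degree is $d$, a local problem can contain a clique of $d(d-1)^{k-1}$ nodes, and it has no solution with fewer samples than that. For growing $p$, the bounds in~\cite{meng,massam15} give rates of convergence and do not address efficiency.

This paper shows that centralized efficiency can be reached by one-hop computations, in finite samples and in any dimension. The nodes apply local transformations to their \emph{data} that leave the sufficient statistic unchanged, and they average the one-hop estimates computed along the way. In the Gaussian case the transformation changes the sign of a regression residual. There is no objective function, step size or marginal inference.

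Our main result concerns the estimator $\Jhat^{(\tau)}$ obtained after $\tau$ such reflections per node. It is unbiased, and for $T\ge 2d+8$,
\begin{equation}
\CRB\ \preceq\ \mathrm{Cov}\big(\Jhat^{(\tau)}\big)\ \preceq\ \Big(1+\frac{16\kappa(d+2)}{T}+\frac{2\kappa}{\tau}\Big)\,\CRB .
\label{eq:intro}
\end{equation}
Here $\CRB$ is the Cram\'er--Rao matrix of the centralized problem with the graph known, and $\kappa$ is the condition number. The inequality covers all linear functionals of the precision matrix, and $p$ may be arbitrarily larger than $T$. We prove a matching lower bound, so $T\asymp\kappa d$ is the worst-case threshold for efficient estimation of a GGM, with or without communication constraints. We also prove an entrywise analogue of~\eqref{eq:intro} for discrete models.

To our knowledge, no guarantee of the form~\eqref{eq:intro} was known on non-decomposable graphs, even for centralized estimators. Efficiency theory for maximum likelihood and its Monte Carlo approximations requires the number of parameters to be fixed or small relative to $T$~\cite{portnoy,geyer}. For unknown graphs, the estimators of~\cite{ren,jankova} are asymptotically normal entry by entry when $T\gg d^2\log^2p$. Their variance is the Cram\'er--Rao bound of the unconstrained model, which is in general larger than the one considered here. Wiesel, Eldar and Hero~\cite{weh} found the minimum variance unbiased (MVU) estimator in closed form for decomposable graphs. Our results bound the variance of the MVU estimator on any graph and show how to approach it in linear time.

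Several ingredients have precedents. Markov chains that preserve a sufficient statistic are a standard tool for exact tests~\cite{besagclifford,diaconis}, and simulation conditional on such a statistic has been used for Rao--Blackwellization~\cite{lindqvist} and for knockoffs~\cite{huang}. Closest to our update is the residual rotation of Lin, Li, Tian and Huang~\cite{lin}, who use it to build exact goodness-of-fit tests for GGMs. We replace their random rotation by a sign change, as in over-relaxation~\cite{adler}. Our contribution is the proof that averaging along such local moves reaches the Cram\'er--Rao bound, at a rate independent of $p$. The proof does not require the chain to mix, or even to be irreducible, on the level sets of the sufficient statistic.

Section~\ref{sec:bkgd} reviews the model and the Cram\'er--Rao bound, and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:analysis} states the results, including the discrete extension. Section~\ref{sec:comp} treats computation and Section~\ref{sec:concl} concludes. Proofs are in the appendices.\\

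\noindent\textbf{Notation.} Matrices and vectors are in boldface, and sets of nodes are calligraphic. Submatrices keep the node labels as indices. We write $\langle\A,\mbf{B}\rangle=\tr(\A^\top\mbf{B})$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Sans-serif letters denote operators on spaces of square-integrable functions. The subscript $-i$ stands for all nodes other than $i$. Estimators may be randomized.

\section{Background}
\label{sec:bkgd}

\subsection{Gaussian Graphical Models}

Let $\mcal{G}=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$. Node $i$ has neighbor set $\Ii$, degree $d_i=|\Ii|\le d$ and one-hop neighborhood $\Ni=\Ii\cup\{i\}$. Let $\Et=\{(i,j):j\in\Ni\}$, and let $\SE$ be the space of symmetric matrices supported on $\Et$. The GGM consists of the distributions $N(\mbf{0},\Sig)$ with $\J=\Sig^{-1}\in\SE$.

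We observe $T$ independent samples, arranged as the rows of $\X\in\mathbb{R}^{T\times p}$. Node $i$ holds the column $\mbf{x}_i\in\mathbb{R}^T$, and $\X_{\mcal{A}}$ collects the columns in $\mcal{A}$. With $\Sighat=\X^\top\X/T$, the density of $\X$ is proportional to $\exp(-\frac T2\langle\J,\Sighat\rangle)$. This is a regular exponential family with complete sufficient statistic $\Sighat_{\Et}$~\cite{lauritzen}.

The condition number $\kappa=\kappa(\J)$ is the least number such that
\begin{equation}
\mbf{D}\preceq\J\preceq\kappa\mbf{D}\quad\text{for some positive diagonal matrix }\mbf{D}.
\label{eq:kappa}
\end{equation}
It does not depend on the units of the variables and is at most $\lambda_{\max}(\J)/\lambda_{\min}(\J)$.

\subsection{The Cram\'er--Rao Bound for GGMs}

Every linear functional of the parameter has the form $\theta=\langle\A,\J\rangle$ with $\A\in\SE$. The quadratic form $\tr(\Sig\Y\Sig\Y)$ is positive definite on $\SE$. Hence there is a unique $\Y\in\SE$ such that
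\begin{equation}
\M:=\Sig\Y\Sig\quad\text{satisfies}\quad\M_{\Et}=\A_{\Et}.
\label{eq:M}
\end{equation}
Define
\begin{equation}
\ell_{\A}:=-\langle\Y,\Sighat-\Sig\rangle,\qquad
\CRB(\A):=\EE\,\ell_{\A}^2=\frac2T\tr(\J\M\J\M)=\frac2T\langle\A,\Y\rangle .
\label{eq:crb}
\end{equation}
The score of the path $\J+t\Y$ at $t=0$ is $\frac T2\ell_{\A}$. If $\hat\theta$ is unbiased with finite variance, differentiating its mean along this path gives $\EE[\hat\theta\ell_{\A}]=\CRB(\A)$. Therefore
\begin{equation}
\Var\hat\theta=\CRB(\A)+\EE\big(\hat\theta-\theta-\ell_{\A}\big)^2 ,
\label{eq:pyth}
\end{equation}
which contains the Cram\'er--Rao inequality. For fixed $p$, the error of the GML estimator of $\theta$ is $\ell_{\A}+o_P(T^{-1/2})$.

If a symmetric matrix $\M'$ also agrees with $\A$ on $\Et$, then $\tr(\J\M\J(\M'-\M))=\langle\Y,\M'-\M\rangle=0$, so
\begin{equation}
\CRB(\A)\le\frac2T\tr(\J\M'\J\M').
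\label{eq:var}
\end{equation}
The matrix $\Y$ depends on the unknown $\J$ and is typically spread over the whole graph. The estimator below reproduces $\ell_{\A}$ without ever estimating $\Y$.

\section{Distributed Estimation in GGMs}
\label{sec:est}

Throughout this section $T\ge d+3$, so each $\X_{\Ni}$ has full column rank almost surely.

\subsection{Unbiased One-hop Estimator}

Set
\[
\nu_i:=T-d_i-2,\qquad \Q_i:=(\X_{\Ni}^\top\X_{\Ni})^{-1}.
\]
By the formula for the mean of an inverse Wishart matrix, $\nu_i\Q_i$ is unbiased for the marginal precision matrix $(\Sig_{\Ni,\Ni})^{-1}$. Node $i$ has no neighbor outside $\Ni$, so it is \emph{protected} in the terminology of~\cite{meng}: by the Schur complement formula, row $i$ of this marginal precision matrix is $\J_{i,\Ni}$. Thus the matrix $\Jhat^{(0)}=\Jhat^{(0)}(\X)\in\SE$ with entries
\begin{equation}
\Jhat^{(0)}_{i,j}:=\tfrac12\big[\nu_i(\Q_i)_{i,j}+\nu_j(\Q_j)_{j,i}\big],\qquad (i,j)\in\Et,
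\label{eq:onehop}
\end{equation}
is unbiased for $\J$. Apart from the factors $\nu_i/T$, it is the symmetrized one-hop estimator of~\cite{wieselhero,meng}.

\subsection{Residual Reflection}

The estimator~\eqref{eq:onehop} uses inner products between non-adjacent neighbors of a node. These are not part of the sufficient statistic, and they add noise. The following operation changes them and keeps $\Sighat_{\Et}$ fixed.

Let $\mbf{r}_i$ be the residual of the least-squares regression of $\mbf{x}_i$ on $\X_{\Ii}$. The \emph{reflection at node $i$} is the update
\begin{equation}
\mbf{x}_i\leftarrow\mbf{x}_i-2\mbf{r}_i .
\label{eq:reflect}
\end{equation}
For fixed $\X_{-i}$, this is an orthogonal involution of $\mathbb{R}^T$ that fixes the columns of $\X_{\Ii}$. It preserves $\|\mbf{x}_i\|^2$ and $\mbf{x}_i^\top\mbf{x}_j$ for $j\in\Ii$, hence $\Sighat_{\Et}$ and the density of $\X$. It also preserves Lebesgue measure. So the reflected data have the same distribution as $\X$, for every $\J$ in the model.

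\subsection{Reflection Averaging}

We use the asynchronous time model of gossip algorithms~\cite{boyd}. Each node has a Poisson clock of rate one, independent of the data and of the other clocks. When its clock ticks, the node applies~\eqref{eq:reflect} to the current vectors and sends its new vector to its neighbors. Let $\X(s)$ be the state at time $s$, with $\X(0)=\X$. For a statistic $f$ and a horizon $\tau>0$, write
\begin{equation}
\overline{f}:=\frac1\tau\int_0^\tau f(\X(s))\,ds .
\label{eq:avg}
\end{equation}
The \emph{reflection averaging} (RA) estimator is $\Jhat^{(\tau)}:=\overline{\Jhat^{(0)}}$. To compute it, node $i$ keeps a running average of row $i$ of $\nu_i\Q_i$, and the two ends of each edge average their values at time $\tau$.

\section{Analysis}
\label{sec:analysis}

\subsection{Finite-Sample Analysis: Unbiasedness and Monotonicity}

The first result is elementary. It shows that the iteration is safe on every graph and for every positive definite parameter.

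\begin{theorem}[Unbiasedness and Monotonicity]
\label{thm:basic}
Let $T\ge d+3$ and $\tau>0$. Then $\EE\Jhat^{(\tau)}=\J$, and $\EE\Phi(\Jhat^{(\tau)})\le\EE\Phi(\Jhat^{(0)})$ for every convex $\Phi\ge0$. If $T\ge d+5$, then $\Var\langle\A,\Jhat^{(\tau)}\rangle$ is finite and nonincreasing in $\tau$, and the MVU estimator of $\J$ is $\Jhat^{\mathrm{MVU}}=\EE[\Jhat^{(0)}\mid\Sighat_{\Et}]$.
\end{theorem}

The proof is in Appendix~\ref{app:basic}. In particular, RA inherits every risk bound for $\Jhat^{(0)}$ in the entrywise, spectral or Frobenius norm.

\subsection{Finite-Sample Analysis: Efficiency in Any Dimension}

Define
\begin{equation}
\rho:=\frac{2(d+2)\,T}{(T-d-2)(T-d-4)} .
\label{eq:rho}
\end{equation}
Note that $\rho\le 8(d+2)/T$ when $T\ge2d+8$. Our main result is the following.

\begin{theorem}[Dimension-Free Efficiency]
\label{thm:main}
Let $\mcal{G}$ be any graph of maximum degree at most $d$, let $\J\in\SE$ be positive definite with condition number $\kappa$, and let $T\ge d+5$. For every $\A\in\SE$ and $\tau>0$,
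\begin{align}
\Var\langle\A,\Jhat^{(\tau)}\rangle&\le(1+\eta)\,\CRB(\A),\qquad \eta:=\kappa\big(\rho^{1/2}+\tau^{-1/2}\big)^2,\label{eq:main}\\
\Var\langle\A,\Jhat^{\mathrm{MVU}}\rangle&\le(1+\kappa\rho)\,\CRB(\A).\label{eq:mvu}
\end{align}
\end{theorem}

The proof, in Appendix~\ref{app:main}, splits the error of the one-hop estimator exactly into three parts. The first is $\ell_{\A}$, which no reflection changes. The second is a sum of terms, each of which changes sign under the reflection at one node, so it averages out over time. The third is a Gaussian divergence with variance at most $\kappa\rho\,\CRB(\A)$.

\vspace{1em}
\noindent\emph{Remarks:}\\
1) Inequality~\eqref{eq:intro} follows at once. For $0<\epsilon\le1$, the choices
\begin{equation}
T\ge32\kappa(d+2)/\epsilon,\qquad\tau=4\kappa/\epsilon
\label{eq:choice}
\end{equation}
give $\eta\le\epsilon$. Summing over an orthonormal basis of $\SE$ shows that the mean squared Frobenius error is then within a factor $1+\epsilon$ of the asymptotic GML error, which is the benchmark in~\cite{meng}. No incoherence, walk-summability or bound on the growth of neighborhoods is assumed.\\
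2) By~\eqref{eq:pyth}, $\EE(\langle\A,\Jhat^{(\tau)}-\J\rangle-\ell_{\A})^2\le\eta\,\CRB(\A)$. Also, $\ell_{\A}$ is an average of $T$ independent centered Gaussian quadratic forms, which have kurtosis at most $15$. The Berry--Esseen and Chebyshev inequalities then show that $\langle\A,\Jhat^{(\tau)}-\J\rangle/\sqrt{\CRB(\A)}$ is within $O(T^{-1/2}+\eta^{1/3})$ of $N(0,1)$ in Kolmogorov distance, uniformly in $p$ and $\A\ne\mbf{0}$.\\
3) For fixed $p$ and $T,\tau\to\infty$, the previous remark gives $\sqrt T(\Jhat^{(\tau)}-\Jhat^{\mathrm{GML}})\to\mbf{0}$ in probability. By contiguity this remains true when the data have precision matrix $\J+\mbf{\Delta}/\sqrt T$, where the symmetric matrix $\mbf{\Delta}$ need not respect the graph. So RA and GML have the same first-order bias under model mismatch. Comparable robustness was conjectured for RMML in~\cite{meng}; we do not address RMML itself.

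\subsection{Optimality of the Sample Size}

The constant in~\eqref{eq:mvu} cannot be lowered. For the complete graph on $d+1$ nodes with $\J=\A=\I$, the inverse Wishart moments~\cite{vonrosen} give the exact ratio $T(T-1)/[(T-d-1)(T-d-4)]$, which is $1+\rho+O(T^{-2})$ for fixed $d$. The next theorem shows that the product $\kappa d$ is needed as well.

\begin{theorem}[Necessity of $T\gtrsim\kappa d$]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $d\ge4$ and $\kappa\ge252$ there are a graph of maximum degree $d$ and a functional $\theta=\langle\A,\J\rangle$ such that, for all $T\ge d+5$,
\begin{align}
\inf_{\hat\theta\ \mathrm{unbiased}}\ \sup_{\kappa(\J)\le\kappa}\frac{\Var\hat\theta}{\CRB(\A)}&\ge1+c\,\frac{\kappa d}{T},\label{eq:low1}\\
\inf_{\hat\theta}\ \sup_{\kappa(\J)\le\kappa}\frac{\EE(\hat\theta-\theta)^2}{\CRB(\A)}&\ge c\min\Big\{\frac{\kappa d}{T},\,T\Big\}.\label{eq:low2}
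\end{align}
The estimators may use all of $\X$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this range of $d$ and $\kappa$, and for $T\ge2d+8$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case ratio of the MVU variance to the Cram\'er--Rao bound is $1+\Theta(\kappa d/T)$. RA attains this order once $\tau\ge T/d$. By~\eqref{eq:low2}, allowing bias does not move the threshold: if $T\to\infty$ and $T=o(\kappa d)$, the worst-case ratio diverges for every estimator. The functional in Theorem~\ref{thm:lower} is a sum of many entries, and single entries may need fewer samples.

\subsection{Extension to Discrete Graphical Models}
\label{sec:discrete}

Now let each $x_i$ take values in $\{0,\dots,q-1\}$ with $q\ge2$. The positive distributions that are Markov with respect to $\mcal{G}$ are~\cite{lauritzen}
\begin{equation}
P(x)\propto\exp\Big(\sum_{\mcal{C},a}\theta_{\mcal{C},a}\,1\{x_{\mcal{C}}=a\}\Big),
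\label{eq:loglin}
\end{equation}
where $\mcal{C}$ runs over the nonempty complete sets and $a\in\{1,\dots,q-1\}^{\mcal{C}}$. Let $\mbf{F}$ be the Fisher information matrix of one sample. For $q=2$ and a triangle-free graph, this is the Ising model with free couplings and fields. We assume that
\begin{equation}
P(x_i\mid x_{-i})\ge\alpha>0,\qquad
\Var\phi\le\kappa_P\sum_{i}\EE\Var(\phi\mid x_{-i})\quad\text{for all functions }\phi .
\label{eq:gap}
\end{equation}
The least such $\kappa_P$ is the inverse spectral gap of the Gibbs sampler that updates each node at rate one. It is bounded independently of $p$ under Dobrushin's condition, and for many spin systems up to their uniqueness thresholds~\cite{clv}.

For each $\mcal{C}$ fix a node $i\in\mcal{C}$. For $\mcal{S}\subseteq\mcal{C}$, let $a^{\mcal{S}}$ be the configuration on $\Ni$ that equals $a$ on $\mcal{S}$ and $0$ elsewhere, and let $n(a^{\mcal{S}})$ count the samples with $x_{\Ni}=a^{\mcal{S}}$. The one-hop estimator is the smoothed log odds ratio
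\begin{equation}
\hat\theta^{(0)}_{\mcal{C},a}:=\sum_{\mcal{S}\subseteq\mcal{C}}(-1)^{|\mcal{C}\setminus\mcal{S}|}\log\big(n(a^{\mcal{S}})+1\big).
\label{eq:donehop}
\end{equation}
The reflection is replaced by a \emph{shuffle}. When its clock ticks, node $i$ groups the $T$ samples by the current value of $x_{\Ii}$ and permutes its own entries uniformly at random within each group. Let $\hat\theta^{(\tau)}_{\mcal{C},a}$ be the time average~\eqref{eq:avg} of~\eqref{eq:donehop} along this process.

\begin{theorem}[Efficiency for Discrete Models]
\label{thm:discrete}
Under~\eqref{eq:gap} there is a constant $C$, depending only on $\alpha$ and $d$, such that for all $p$, $T\ge1$, $\tau>0$ and $(\mcal{C},a)$,
\[
\EE\big(\hat\theta^{(\tau)}_{\mcal{C},a}-\theta_{\mcal{C},a}\big)^2\le
\bigg(1+C\sqrt{\frac{\kappa_P}{T}+\frac{\kappa_P}{\tau}}\bigg)^{2}\,
\frac{(\mbf{F}^{-1})_{(\mcal{C},a),(\mcal{C},a)}}{T}.
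\]
\end{theorem}

The proof, in Appendix~\ref{app:discrete}, rests on a quantitative form of the Hammersley--Clifford theorem. The benchmark is the Cram\'er--Rao bound of the full model~\eqref{eq:loglin}. We make no claim about submodels in which some clique parameters are tied or known to vanish.

\section{Computational Complexity and Implementation}
\label{sec:comp}

The expected number of clock ticks up to time $\tau$ is $p\tau$. At each tick one vector of length $T$ is sent to at most $d$ neighbors, and each of them repeats a least-squares fit at cost $O(Td^2)$. With~\eqref{eq:choice}, RA therefore comes within a factor $1+\epsilon$ of the Cram\'er--Rao bound in $O(pTd^3\kappa/\epsilon)$ expected operations. Each edge carries $O(\kappa/\epsilon)$ messages on average, each node stores $O(Td)$ numbers, and no matrix of order above $d+1$ is inverted. The updates do not involve $\kappa$, and by Theorem~\ref{thm:basic} a longer horizon never increases the variance. In the discrete case the expected cost is $O(pT(1+\tau))$ for fixed $q$ and $d$, and no partition function is evaluated.

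RA is related to the iterative regression algorithm for the GML problem, also called neighborhood coordinate descent~\cite{hojsgaard}. That algorithm updates a dense $p\times p$ covariance matrix, which~\cite{meng} identified as the obstacle to running it in a network. Replacing $\mbf{x}_i$ by $\mbf{x}_i-\mbf{r}_i$ would change the off-diagonal entries of $\Sighat$ exactly as one of its steps does. The reflection takes twice this step, which keeps the diagonal fixed and lets the matrix be stored in factored form, with one column at each node.

\section{Conclusion}
\label{sec:concl}

One-hop computations are enough to attain the centralized Cram\'er--Rao bound in graphical models. For GGMs, averaging the one-hop estimator over residual reflections gives an unbiased estimator that is efficient for all linear functionals once $T\gg\kappa d$ and $\tau\gg\kappa$, whatever the dimension. No centralized procedure has a smaller worst-case sample requirement. Discrete models with a spectral gap admit a similar estimator. We have not shown that the dependence on $\tau$ is optimal, and we report no numerical experiments. Like RMML, the RA estimate is not guaranteed to be positive definite.

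\appendices

\section{Proof of Theorem~\ref{thm:basic}}
\label{app:basic}

We start with a standard estimate for reversible processes, of the kind introduced in~\cite{kv}. Let $L^2$ be the space of square-integrable functions of $\X$. The reflection at $i$ is a measure-preserving involution, so it acts on $L^2$ as $\mathsf{I}-2\mathsf{O}_i$, where $\mathsf{O}_i$ is the orthogonal projection onto the functions that change sign under it. Hence the next lemma applies with $\omega=2$. The case $\omega=1$ will be used for shuffles.

\begin{lemma}
\label{lem:time}
Suppose that the update at each node $i$ preserves the law of $\X$ and has transition operator $\mathsf{I}-\omega\mathsf{O}_i$, where $\mathsf{O}_i$ is an orthogonal projection on $L^2$ and $\omega\in\{1,2\}$.
\begin{itemize}
\item[(a)] For $f\in L^2$, the quantity $\EE\overline{f}^{\,2}$ is nonincreasing in $\tau$ and at most $\EE f^2$.
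\item[(b)] If $u=\sum_iu_i$ with $\mathsf{O}_iu_i=u_i$, then $\EE\overline{u}^{2}\le\frac{2}{\omega\tau}\sum_i\EE u_i^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The process is stationary with semigroup $e^{-s\mathsf{B}}$, where $\mathsf{B}=\omega\sum_i\mathsf{O}_i$ is bounded, self-adjoint and nonnegative. Therefore
\[
\EE\overline{f}^{\,2}=2\int_0^1(1-s)\,\EE\big[f\,e^{-s\tau\mathsf{B}}f\big]\,ds .
\]
By the spectral theorem the integrand is nonnegative and nonincreasing in $\tau$, which proves (a). The same formula gives
\[
\EE\overline{u}^{2}\le\frac2\tau\int_0^\infty\EE\big[u\,e^{-s\mathsf{B}}u\big]\,ds
=\frac2\tau\sup_{\lambda>0}\EE[ug_\lambda],\qquad g_\lambda:=(\lambda+\mathsf{B})^{-1}u .
\]
We have $\omega\sum_i\EE(\mathsf{O}_ig_\lambda)^2=\EE[g_\lambda\mathsf{B}g_\lambda]\le\EE[ug_\lambda]$. By Cauchy--Schwarz,
\[
\EE[ug_\lambda]=\sum_i\EE[u_i\,\mathsf{O}_ig_\lambda]\le\Big(\sum_i\EE u_i^2\Big)^{1/2}\big(\EE[ug_\lambda]/\omega\big)^{1/2}.
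\]
Thus $\EE[ug_\lambda]\le\omega^{-1}\sum_i\EE u_i^2$, which proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:basic}]
Each $\X(s)$ has the law of $\X$. This gives unbiasedness and, with Jensen's inequality, the bound for convex $\Phi$. If $T\ge d+5$, then $\nu_i\ge3$ and the entries of $\Q_i$ are square-integrable. Monotonicity then follows from Lemma~\ref{lem:time}(a), and the last claim from the Lehmann--Scheff\'e theorem.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $\A$, and take $\mbf{D}$, $\Y$ and $\M$ from~\eqref{eq:kappa} and~\eqref{eq:M}. Let $\mbf{z}_i$ and $\mbf{y}_i$ be the $i$th columns of $\X\J$ and $\X\J\M$. We use three facts about these vectors.

First, each entry of $\mbf{y}_i$ has variance $\sigma_i^2:=(\M\J\M)_{i,i}$. Since $\mbf{D}\preceq\J$ and $\M\J\M\succeq\mbf{0}$,
\begin{equation}
\sum_i\mbf{D}_{i,i}\,\sigma_i^2=\tr(\mbf{D}\M\J\M)\le\tr(\J\M\J\M)=\frac T2\,\CRB(\A).
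\label{eq:energy}
\end{equation}

Second, $\EE[\X^\top\X\J\M]=T\M$ and $\M_{\Et}=\A_{\Et}$, so
\begin{equation}
\frac1T\EE[\X_{\Ni}^\top\mbf{y}_i]=\mbf{a}_i:=\A_{\Ni,i}.
\label{eq:cov}
\end{equation}

Third, the vector $\mbf{y}_i':=\mbf{y}_i-\big((\J\M)_{i,i}/\J_{i,i}\big)\mbf{z}_i$ is a linear combination of the columns of $\X_{-i}$. These columns are uncorrelated with $\mbf{z}_i$, so $\EE\|\mbf{y}_i'\|^2\le\EE\|\mbf{y}_i\|^2=T\sigma_i^2$.

For a function $\mbf{v}$ of $\X$ with values in $\mathbb{R}^T$, define
\[
\delta_i(\mbf{v}):=\mbf{z}_i^\top\mbf{v}-\dv_{\mbf{x}_i}\mbf{v},
\]
where the divergence is taken in $\mbf{x}_i$ with $\X_{-i}$ fixed. Set
\begin{equation}
u_i:=\frac{\nu_i+1}{T}\,\frac{\mbf{r}_i^\top\mbf{y}_i'}{\|\mbf{r}_i\|^2},\qquad
\mbf{w}_i:=\X_{\Ni}\Q_i\Big(\mbf{a}_i-\frac1T\X_{\Ni}^\top\mbf{y}_i\Big),\qquad
R:=\sum_i\delta_i(\mbf{w}_i).
\label{eq:uw}
\end{equation}
The proof rests on two lemmas. The first writes the error through divergences of vector fields, a device also used to bound Fisher information in~\cite{bbn}.

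\begin{lemma}
\label{lem:decomp}
Almost surely, $\langle\A,\Jhat^{(0)}-\J\rangle=\ell_{\A}+\sum_iu_i-R$.
\end{lemma}

\begin{lemma}
\label{lem:bounds}
If $T\ge d+5$, then $\sum_i\EE u_i^2\le\kappa\,\CRB(\A)$ and $\EE R^2\le\kappa\rho\,\CRB(\A)$.
\end{lemma}

They are proved in Appendices~\ref{app:decomp} and~\ref{app:bounds}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $\Y\in\SE$, the variable $\ell_{\A}$ is a function of $\Sighat_{\Et}$ and is constant along the process. The reflection at $i$ negates $\mbf{r}_i$ and fixes $\mbf{y}_i'$, so it negates $u_i$. That is, $\mathsf{O}_iu_i=u_i$. With $u=\sum_iu_i$, Lemma~\ref{lem:decomp} gives
\[
\langle\A,\Jhat^{(\tau)}-\J\rangle-\ell_{\A}=\overline{u}-\overline{R}.
\]
By Lemmas~\ref{lem:time} and~\ref{lem:bounds}, $\EE\overline{u}^2\le(\kappa/\tau)\CRB(\A)$ and $\EE\overline{R}^2\le\kappa\rho\,\CRB(\A)$. The triangle inequality and~\eqref{eq:pyth} yield~\eqref{eq:main}.

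The reflection at $i$ preserves the law of $\X$, fixes $\Sighat_{\Et}$ and negates $u_i$. Hence $\EE[u_i\mid\Sighat_{\Et}]=0$, and
\[
\langle\A,\Jhat^{\mathrm{MVU}}-\J\rangle-\ell_{\A}=-\EE[R\mid\Sighat_{\Et}].
\]
Now~\eqref{eq:mvu} follows from Lemma~\ref{lem:bounds} and~\eqref{eq:pyth}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:decomp}}
\label{app:decomp}

\begin{IEEEproof}
Let $\Gam$ be a $T\times n$ matrix of full column rank, with $\Q=(\Gam^\top\Gam)^{-1}$ and $\Proj=\Gam\Q\Gam^\top$. The derivatives of $\Gam\Q$ and $\Proj$ in the direction $\mbf{H}\in\mathbb{R}^{T\times n}$ are
\begin{align}
\partial_{\mbf{H}}(\Gam\Q)&=(\I-\Proj)\mbf{H}\Q-\Gam\Q\mbf{H}^\top\Gam\Q,\label{eq:d1}\\
\partial_{\mbf{H}}\Proj&=(\I-\Proj)\mbf{H}\Q\Gam^\top+\Gam\Q\mbf{H}^\top(\I-\Proj).\label{eq:d2}
\end{align}
Let $\Proj_i$ be the projection onto the column space of $\X_{\Ni}$. By~\eqref{eq:uw},
\begin{equation}
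\frac1T\mbf{y}_i+\mbf{w}_i=\X_{\Ni}\Q_i\mbf{a}_i+\frac1T(\I-\Proj_i)\mbf{y}_i .
\label{eq:split}
\end{equation}
We apply $\delta_i$ to each term, using $\mbf{z}_i=\X_{\Ni}\J_{\Ni,i}$.

\emph{The term $\mbf{y}_i/T$.} We have $\sum_i\mbf{z}_i^\top\mbf{y}_i=T\tr(\J\Sighat\J\M)=T\langle\Y,\Sighat\rangle$ and $\sum_i\dv_{\mbf{x}_i}\mbf{y}_i=T\tr(\J\M)=T\langle\Y,\Sig\rangle$. Thus
\begin{equation}
\sum_i\delta_i(\mbf{y}_i/T)=-\ell_{\A}.
\label{eq:t1}
\end{equation}

\emph{The term $\X_{\Ni}\Q_i\mbf{a}_i$.} Its inner product with $\mbf{z}_i$ is $\J_{i,\Ni}\mbf{a}_i$. Let $\mbf{e}_i$ be the coordinate vector of node $i$ in $\mathbb{R}^{\Ni}$. Taking $\mbf{H}=\mbf{h}\mbf{e}_i^\top$ in~\eqref{eq:d1} shows that the Jacobian in $\mbf{x}_i$ is
\[
(\mbf{e}_i^\top\Q_i\mbf{a}_i)(\I-\Proj_i)-(\X_{\Ni}\Q_i\mbf{e}_i)(\X_{\Ni}\Q_i\mbf{a}_i)^\top .
\]
Its trace is $(T-|\Ni|-1)\,\mbf{e}_i^\top\Q_i\mbf{a}_i=\nu_i\,\mbf{e}_i^\top\Q_i\mbf{a}_i$. By~\eqref{eq:onehop} and the symmetry of $\A$,
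\begin{equation}
\sum_i\delta_i(\X_{\Ni}\Q_i\mbf{a}_i)=\langle\A,\J\rangle-\langle\A,\Jhat^{(0)}\rangle .
\label{eq:t2}
\end{equation}

\emph{The term $(\I-\Proj_i)\mbf{y}_i/T$.} It is orthogonal to $\mbf{z}_i$. Let $\mbf{P}_i$ be the projection onto the orthogonal complement of the columns of $\X_{\Ii}$, so that $\mbf{r}_i=\mbf{P}_i\mbf{x}_i$. Then
\[
(\I-\Proj_i)\mbf{y}_i=(\I-\Proj_i)\mbf{y}_i'=\mbf{P}_i\mbf{y}_i'-\varphi(\mbf{r}_i)\,\mbf{r}_i,\qquad
\varphi(\mbf{r}):=\mbf{r}^\top\mbf{y}_i'/\|\mbf{r}\|^2 .
\]
Neither $\mbf{P}_i$ nor $\mbf{y}_i'$ depends on $\mbf{x}_i$. The projection $\mbf{P}_i$ has rank $T-d_i$, and $\varphi$ is homogeneous of degree $-1$. By Euler's identity, $\dv_{\mbf{x}_i}[\varphi(\mbf{r}_i)\mbf{r}_i]=(T-d_i-1)\varphi(\mbf{r}_i)$. Hence
\begin{equation}
\delta_i\big((\I-\Proj_i)\mbf{y}_i/T\big)=u_i .
\label{eq:t3}
\end{equation}

Combining~\eqref{eq:split}--\eqref{eq:t3} gives $-\ell_{\A}+R=\langle\A,\J-\Jhat^{(0)}\rangle+\sum_iu_i$, as claimed.
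\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:bounds}}
\label{app:bounds}

\begin{IEEEproof}
\emph{Step 1: the terms $u_i$.} Given $\X_{-i}$, the residual $\mbf{r}_i$ has law $N(\mbf{0},\mbf{P}_i/\J_{i,i})$, and $\mbf{P}_i$ has rank $\nu_i+2$. Its direction is uniform and independent of its length, and $\EE\|\mbf{r}_i\|^{-2}=\J_{i,i}/\nu_i$. Therefore
\[
\EE u_i^2=\frac{(\nu_i+1)^2}{T^2}\cdot\frac{\J_{i,i}}{\nu_i}\cdot\frac{\EE\|\mbf{P}_i\mbf{y}_i'\|^2}{\nu_i+2}\le\frac{2\J_{i,i}\sigma_i^2}{T}.
\]
The first claim follows from $\J_{i,i}\le\kappa\mbf{D}_{i,i}$ and~\eqref{eq:energy}.

\emph{Step 2: reduction of $R$ to single nodes.} We use the Gaussian divergence inequality~\cite[Prop.~1.3.1]{nualart}. If $\mbf{g}$ is a standard Gaussian vector and $\mbf{v}(\mbf{g})$ is a vector field that is square-integrable together with its weak derivatives, then
\begin{equation}
\EE(\mbf{g}^\top\mbf{v}-\dv\mbf{v})^2\le\EE\|\mbf{v}\|^2+\EE\|\nabla\mbf{v}\|_F^2=:\|\mbf{v}\|_{1,2}^2 .
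\label{eq:skor}
\end{equation}
The matrix $\mbf{G}=\X\J^{1/2}$ has independent standard Gaussian entries. Let $\mbf{W}=[\mbf{w}_1,\dots,\mbf{w}_p]$. This linear change of variables gives
\[
R=\langle\X\J,\mbf{W}\rangle-\dv_{\X}\mbf{W}=\langle\mbf{G},\mbf{W}\J^{1/2}\rangle-\dv_{\mbf{G}}(\mbf{W}\J^{1/2}).
\]
Since $\J\preceq\kappa\mbf{D}$, we have $\|\mbf{W}\J^{1/2}\|_F^2\le\kappa\sum_i\mbf{D}_{i,i}\|\mbf{w}_i\|^2$, and likewise for each partial derivative of $\mbf{W}$. Hence
\begin{equation}
\EE R^2\le\kappa\sum_i\mbf{D}_{i,i}\|\mbf{w}_i\|_{1,2}^2 ,
\label{eq:R}
\end{equation}
with derivatives taken in $\mbf{G}$.

To justify the use of~\eqref{eq:skor}, note that $\mbf{w}_i$ is smooth off the algebraic set where $\X_{\Ni}$ loses rank. This set has codimension $T-d_i\ge2$, so almost every line parallel to a coordinate axis misses it. The pointwise derivatives are therefore weak derivatives once they are shown to be square-integrable, which we do next.

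\emph{Step 3: one node.} Fix $i$, and write $n=d_i+1$ and $\nu=\nu_i=T-n-1$. Put
\[
\Gam=\X_{\Ni}(\Sig_{\Ni,\Ni})^{-1/2},\qquad\mbf{b}=(\Sig_{\Ni,\Ni})^{-1/2}\mbf{a}_i .
\]
By~\eqref{eq:cov}, $\mbf{y}_i=\Gam\mbf{b}+\varsigma\bxi$, where $\bxi$ is a standard Gaussian vector independent of $\Gam$ and $\|\mbf{b}\|^2+\varsigma^2=\sigma_i^2$. (If $\varsigma=0$, omit $\bxi$.) The matrix $[\Gam,\bxi]$ equals $\mbf{G}$ times a fixed matrix with orthonormal columns, so $\|\mbf{w}_i\|_{1,2}$ may be computed with derivatives in $(\Gam,\bxi)$. With $\Q$ and $\Proj$ as in~\eqref{eq:d1},
\[
\mbf{w}_i=\mbf{w}'-\frac{\varsigma}{T}\Proj\bxi,\qquad\mbf{w}':=\Gam\Q\mbf{b}-\frac1T\Gam\mbf{b}.
\]
The first part is even in $\bxi$ and the second is odd, so they are orthogonal for $\|\cdot\|_{1,2}$. We use the inverse Wishart moments~\cite{vonrosen}
\[
\EE\Q=\frac{\I}{\nu},\qquad
\EE\Q^2=\frac{(T-1)\,\I}{(\nu+1)\nu(\nu-2)},\qquad
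\EE(\mbf{e}^\top\Q\mbf{e})^2=\frac{1}{\nu(\nu-2)}\quad\text{for }\|\mbf{e}\|=1 .
\]

For the first part, $\EE\|\mbf{w}'\|^2=(1/\nu-1/T)\|\mbf{b}\|^2$. Next, let $\mbf{H}$ run over the $Tn$ coordinate matrices. The two terms of~\eqref{eq:d1} have orthogonal ranges, so
\[
\sum_{\mbf{H}}\|\partial_{\mbf{H}}(\Gam\Q)\mbf{b}\|^2=(\nu+1)\|\Q\mbf{b}\|^2+(\tr\Q)\,\mbf{b}^\top\Q\mbf{b}.
\]
Also $\sum_{\mbf{H}}(\mbf{H}\mbf{b})^\top\partial_{\mbf{H}}(\Gam\Q)\mbf{b}=\nu\,\mbf{b}^\top\Q\mbf{b}$ and $\sum_{\mbf{H}}\|\mbf{H}\mbf{b}\|^2=T\|\mbf{b}\|^2$. By Cauchy--Schwarz, $\EE[(\tr\Q)\mbf{b}^\top\Q\mbf{b}]\le n\|\mbf{b}\|^2/(\nu(\nu-2))$. Adding these contributions,
\[
\|\mbf{w}'\|_{1,2}^2\le\Big[\frac1\nu+\frac{T-1+n}{\nu(\nu-2)}-\frac2T\Big]\|\mbf{b}\|^2
=\frac{2(T-\nu)(T+\nu-2)}{T\nu(\nu-2)}\|\mbf{b}\|^2
\le\frac{4(n+1)}{\nu(\nu-2)}\|\mbf{b}\|^2 .
\]

For the second part, $\EE\|\Proj\bxi\|^2=n$, and the derivatives in $\bxi$ contribute $\|\Proj\|_F^2=n$. By~\eqref{eq:d2}, the derivatives in $\Gam$ contribute
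\[
\EE\big[(\nu+1)\|\Q\Gam^\top\bxi\|^2+(\tr\Q)\|(\I-\Proj)\bxi\|^2\big]=2n(\nu+1)/\nu .
\]
So $\|\Proj\bxi/T\|_{1,2}^2=n(4+2/\nu)/T^2\le4n/(\nu(\nu-2))$, because $(\nu+\frac12)(\nu-2)\le T^2$.

Together, and using $d_i\le d$,
\[
\|\mbf{w}_i\|_{1,2}^2\le\frac{4(d_i+2)}{\nu_i(\nu_i-2)}\,\sigma_i^2\le\frac{2\rho}{T}\,\sigma_i^2 .
\]
Substituting into~\eqref{eq:R} and using~\eqref{eq:energy} gives $\EE R^2\le\kappa\rho\,\CRB(\A)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{IEEEproof}
\emph{Construction.} By~\cite{bollobas} and Cheeger's inequality, there is $\gamma>0$ such that for every even $n\ge4$ some $3$-regular graph on $n$ nodes has a Laplacian $\mbf{L}$ with second smallest eigenvalue at least $\gamma$. Let $n$ be the largest even integer not exceeding $\kappa/63$, and call this graph the core. The matrix $\mbf{K}=\mbf{L}+\I/n$ has its eigenvalues in $[1/n,7]$, and the eigenvalue $1/n$ belongs to the constant vector. Hence
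\[
\mbf{1}^\top\mbf{K}\mbf{1}=1,\qquad(\mbf{K}^{-1})_{i,i}\le C_0:=1+1/\gamma .
\]
Attach $d-3$ leaves to every core node, and let $\pi(l)$ be the neighbor of leaf $l$. The number of leaves is $m=n(d-3)\ge\kappa d/504$. For $\mbf{b}\in\mathbb{R}^m$ define $\J_{\mbf{b}}\in\SE$ by
\[
x^\top\J_{\mbf{b}}\,x=x_{\mathrm{core}}^\top\mbf{K}\,x_{\mathrm{core}}+\sum_l(x_l-b_lx_{\pi(l)})^2 .
\]
Then $\J_{\mbf{b}}=(\I-\mbf{B})^\top\mathrm{diag}(\mbf{K},\I)(\I-\mbf{B})$, where $\mbf{B}$ has spectral norm at most $\sqrt d\max_l|b_l|$. If $d\max_lb_l^2\le1/4$, it follows that $\kappa(\J_{\mbf{b}})\le9\cdot7n\le\kappa$.

Let $\M'$ equal one on pairs of core nodes and zero elsewhere, and let $\A$ be its restriction to $\Et$. Since $\M'$ has rank one,~\eqref{eq:var} gives
\begin{equation}
\theta=\langle\A,\J_{\mbf{b}}\rangle=1+\|\mbf{b}\|^2,\qquad\CRB(\A)\le2\theta^2/T .
\label{eq:theta}
\end{equation}
The law of the core data does not depend on $\mbf{b}$, and every core column satisfies $\EE\|\mbf{x}_i\|^4\le3C_0^2T^2$. Given the core data, the leaf columns are independent with laws $N(b_l\mbf{x}_{\pi(l)},\I)$.

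\emph{Proof of~\eqref{eq:low1}.} Work at $\mbf{b}=\mbf{0}$, where we may assume that $\hat\theta$ has finite variance. The Laplacian in $\mbf{b}$ of the likelihood ratio at $\mbf{b}=\mbf{0}$ is
\[
U=\sum_l\big[(\mbf{x}_l^\top\mbf{x}_{\pi(l)})^2-\|\mbf{x}_{\pi(l)}\|^2\big].
\]
Differentiating $\EE_{\mbf{b}}\hat\theta=1+\|\mbf{b}\|^2$ twice gives $\EE[\hat\theta U]=2m$. Given the core data, $U$ has mean zero and variance $2\sum_l\|\mbf{x}_{\pi(l)}\|^4$, so $\EE U^2\le6mC_0^2T^2$.

At $\mbf{b}=\mbf{0}$ the covariance is block diagonal and $\A$ is supported on the core. Hence $\Y$ is supported on the core, and $\EE[\ell_{\A}U]=0$. By~\eqref{eq:pyth}, Cauchy--Schwarz and~\eqref{eq:theta},
\[
\Var\hat\theta-\CRB(\A)\ge\frac{(2m)^2}{\EE U^2}\ge\frac{2m}{3C_0^2T^2}\ge\frac{m}{3C_0^2T}\,\CRB(\A).
\]

\emph{Proof of~\eqref{eq:low2}.} Let $P_0$ be the law of $\X$ at $\mbf{b}=\mbf{0}$. Let $P_1$ be its law when the $b_l=\pm\beta$ have independent uniform signs, with $\beta^2=1/(8C_0T\sqrt m)$. Since $T\ge d$, we have $d\beta^2\le1/4$. Given the core data, the second moment of $dP_1/dP_0$ under $P_0$ is $\prod_l\cosh(\beta^2\|\mbf{x}_{\pi(l)}\|^2)$. By Jensen's inequality and $\log\cosh t\le t^2/2$,
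\[
\mathrm{KL}(P_1\|P_0)\le\frac{\beta^4}{2}\sum_l\EE\|\mbf{x}_{\pi(l)}\|^4\le\frac{3}{128}.
\]
By Pinsker's inequality the total variation distance is below $1/2$. The functional equals $1$ under $P_0$ and $1+\Delta$ under $P_1$, where $\Delta=m\beta^2=\sqrt m/(8C_0T)$. Therefore
\[
\EE_{P_0}(\hat\theta-1)^2+\EE_{P_1}(\hat\theta-1-\Delta)^2\ge\frac{\Delta^2}{2}\int\min(dP_0,dP_1)\ge\frac{\Delta^2}{4}.
\]
So the risk is at least $\Delta^2/8$ at one of these parameter values. By~\eqref{eq:theta}, its ratio to $\CRB(\A)$ is at least
\[
\frac{T\Delta^2}{16(1+\Delta)^2}\ge\frac{T}{64}\min\{\Delta^2,1\}.
\]
Both claims now follow from $m\ge\kappa d/504$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:discrete}}
\label{app:discrete}

In this appendix $C$ denotes constants depending only on $\alpha$ and $d$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the one-sample space $L^2(P)$. Note that $q\le1/\alpha$. Also $\kappa_P\ge1$, as one sees by taking a function of one coordinate in~\eqref{eq:gap}.

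Let $\mathbb{L}$ be the span of the constants and the indicators in~\eqref{eq:loglin}. Define the orthogonal projections
\[
\mathsf{D}_i\phi=\phi-\EE[\phi\mid x_{-i}],\qquad
\mathsf{L}_i\phi=\EE[\phi\mid x_{\Ni}]-\EE[\phi\mid x_{\Ii}].
\]
The Markov property gives $\mathsf{D}_i\mathsf{L}_i=\mathsf{L}_i$. So $\mathsf{H}_i:=\mathsf{D}_i-\mathsf{L}_i$ is also an orthogonal projection. Its range consists of the functions $\psi$ with
\begin{equation}
\EE[\psi\mid x_{-i}]=0,\qquad\EE[\psi\mid x_{\Ni}]=0 .
\label{eq:range}
\end{equation}
Every complete set either lies in $\Ni$ or omits $i$, so $\mathsf{H}_i$ vanishes on $\mathbb{L}$. If $j\notin\Ni$, then $\mathsf{D}_j\mathsf{L}_i=\mathsf{D}_i\mathsf{L}_j=0$, and $\mathsf{D}_i$ and $\mathsf{D}_j$ commute by conditional independence. Hence
\begin{equation}
\mathsf{H}_i\mathsf{H}_j=\mathsf{H}_j\mathsf{H}_i=\mathsf{D}_j\mathsf{H}_i=\mathsf{D}_i\mathsf{D}_j\qquad(j\notin\Ni).
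\label{eq:commute}
\end{equation}

The Hammersley--Clifford argument shows that the common kernel of the $\mathsf{H}_i$ is $\mathbb{L}$. We need the following stable version.

\begin{lemma}
\label{lem:hc}
For every $\phi$, $\ \min_{h\in\mathbb{L}}\|\phi-h\|^2\le C\kappa_P\sum_i\|\mathsf{H}_i\phi\|^2$.
\end{lemma}

\begin{IEEEproof}
Let $\partial_j^{b}\phi$ be the difference between $\phi$ with $x_j$ set to $b$ and $\phi$ with $x_j$ set to $0$. For $a\in\{1,\dots,q-1\}^{\mcal{S}}$, put $\partial_{\mcal{S}}^a=\prod_{j\in\mcal{S}}\partial_j^{a_j}$. Every function $f$ has the M\"obius expansion
\[
f=\sum_{\mcal{S},a}(\partial_{\mcal{S}}^af)(0)\,1\{x_{\mcal{S}}=a\}.
\]
By~\eqref{eq:gap}, setting one coordinate to a fixed value is an operator of norm at most $\alpha^{-1/2}$ on $L^2(P)$.

For $1\le|\mcal{S}|\le d+1$, let $\lambda_{\mcal{S},a}=\EE[(\partial_{\mcal{S}}^a\phi)(x')]$, where $x'$ is $x\sim P$ with the coordinates in $\bigcup_{j\in\mcal{S}}\mcal{N}_j$ set to $0$. For $j\in\mcal{S}$, write $\phi=\EE[\phi\mid x_{-j}]+\mathsf{L}_j\phi+\mathsf{H}_j\phi$. The first term is annihilated by $\partial_{\mcal{S}}^a$, and the second depends only on $x_{\mcal{N}_j}$. Therefore
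\begin{equation}
\big|\lambda_{\mcal{S},a}-(\partial_{\mcal{S}}^a\mathsf{L}_j\phi)(0)\big|\le C\|\mathsf{H}_j\phi\|\qquad\text{for all }j\in\mcal{S}.
\label{eq:lambda}
\end{equation}
If $\mcal{S}$ is not complete, some $j\in\mcal{S}$ has $\mcal{S}\not\subseteq\mcal{N}_j$. For this $j$ we have $\partial_{\mcal{S}}^a\mathsf{L}_j\phi=0$, and so $|\lambda_{\mcal{S},a}|\le C\|\mathsf{H}_j\phi\|$.

Let $h=\sum_{\mcal{C},a}\lambda_{\mcal{C},a}1\{x_{\mcal{C}}=a\}\in\mathbb{L}$, with the sum over nonempty complete sets. For each $i$,
\[
\mathsf{D}_i(\phi-h)=\mathsf{H}_i\phi+\mathsf{D}_i(\mathsf{L}_i\phi-h).
\]
In the M\"obius expansion of $\mathsf{L}_i\phi-h$, the terms with $i\notin\mcal{S}$ are annihilated by $\mathsf{D}_i$. The remaining nonzero terms have $i\in\mcal{S}\subseteq\Ni$, so there are at most $q^{d+1}$ of them. By~\eqref{eq:lambda} and the bound for sets that are not complete, each has a coefficient of size at most $C\sum_{j\in\Ni}\|\mathsf{H}_j\phi\|$. Thus $\sum_i\|\mathsf{D}_i(\phi-h)\|^2\le C\sum_j\|\mathsf{H}_j\phi\|^2$. Since $\mathbb{L}$ contains the constants, applying~\eqref{eq:gap} to $\phi-h$ completes the proof.
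\end{IEEEproof}

We now pass to $T$ samples $x(1),\dots,x(T)$, and write $S\psi=\sum_t\psi(x(t))$. Given $\X_{-i}$, the entries of column $i$ are independent, and they are identically distributed within each group. So the shuffle at $i$ preserves the law of $\X$. Its transition operator $\mathsf{E}_i$ averages over a group of measure-preserving permutations determined by $\X_{-i}$, and is therefore an orthogonal projection. Lemma~\ref{lem:time} applies with $\omega=1$ and $\mathsf{O}_i=\mathsf{I}-\mathsf{E}_i$. The shuffle preserves the counts on $\Ni$ and on $V\setminus\{i\}$, so it fixes $Sh$ for all $h\in\mathbb{L}$.

\begin{lemma}
\label{lem:leak}
For any $\phi$, let $\psi_i=\mathsf{H}_i\phi$ and $e_i=\mathsf{E}_iS\psi_i$. Then
\[
\EE\Big(\sum_ie_i\Big)^2\le\alpha^{-d}\Big(\Big\|\sum_i\psi_i\Big\|^2+2(d+1)\sum_i\|\psi_i\|^2\Big).
\]
\end{lemma}

\begin{IEEEproof}
Let $\mcal{T}_v=\{t:x_{\Ii}(t)=v\}$. For any $\psi$,
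\begin{equation}
\mathsf{E}_iS\psi=\sum_{v:\,\mcal{T}_v\ne\emptyset}\frac1{|\mcal{T}_v|}\sum_{t,t'\in\mcal{T}_v}\psi\big(x_i(t'),x_{-i}(t)\big).
\label{eq:perm}
\end{equation}
Suppose that $\psi$ satisfies~\eqref{eq:range}, and condition on $\X_{\Ii}$. The $2T$ variables $x_i(t')$ and $x_{V\setminus\Ni}(t)$ are then independent. Each summand depends on two of them and has mean zero in each one separately. So distinct summands are orthogonal, and a summand from $\mcal{T}_v$ has second moment $\EE[\psi^2\mid x_{\Ii}=v]$. Since $P(x_{\Ii}=v)\ge\alpha^d$,
\begin{equation}
\EE(\mathsf{E}_iS\psi)^2\le\sum_v\EE[\psi^2\mid x_{\Ii}=v]\le\alpha^{-d}\|\psi\|^2 .
\label{eq:one}
\end{equation}
For $j\in\Ni$, this gives
\begin{equation}
\EE[e_ie_j]\le\alpha^{-d}\|\psi_i\|\|\psi_j\|\le\alpha^{-d}\big(\langle\psi_i,\psi_j\rangle+\|\psi_i\|^2+\|\psi_j\|^2\big).
\label{eq:near}
\end{equation}

For $j\notin\Ni$ we use commutation, as in gap estimates for sums of projections~\cite{knabe}. Let $\widetilde{\mathsf{D}}_jf=f-\EE[f\mid\X_{-j}]$. By~\eqref{eq:range} and~\eqref{eq:perm}, $\widetilde{\mathsf{D}}_ie_i=e_i$. The sets $\mcal{T}_v$ do not depend on column $j$, and the conditional law of column $j$ does not depend on column $i$. So~\eqref{eq:perm} and~\eqref{eq:commute} give
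\[
\widetilde{\mathsf{D}}_je_i=\mathsf{E}_iS\psi_{ij},\qquad\psi_{ij}:=\mathsf{D}_i\mathsf{D}_j\phi .
\]
By~\eqref{eq:commute}, $\psi_{ij}$ lies in the ranges of both $\mathsf{H}_i$ and $\mathsf{H}_j$, and $\|\psi_{ij}\|^2=\langle\psi_i,\psi_j\rangle$. The projections $\widetilde{\mathsf{D}}_i$ and $\widetilde{\mathsf{D}}_j$ commute, so~\eqref{eq:one} yields
\begin{equation}
\EE[e_ie_j]=\EE\big[(\widetilde{\mathsf{D}}_je_i)(\widetilde{\mathsf{D}}_ie_j)\big]\le\alpha^{-d}\langle\psi_i,\psi_j\rangle .
\label{eq:far}
\end{equation}
Summing~\eqref{eq:near} and~\eqref{eq:far} over all ordered pairs proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:discrete}]
Fix $(\mcal{C},a)$ and its chosen node $i$, and drop the subscripts from $\theta_{\mcal{C},a}$ and its estimators. Put $\pi_{\mcal{S}}=P(x_{\Ni}=a^{\mcal{S}})\ge\alpha^{d+1}$. The log marginal probability of $x_{\Ni}$ is the sum of the terms of~\eqref{eq:loglin} that involve $i$ and a function of $x_{\Ii}$. By M\"obius inversion,
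\begin{equation}
\theta=\sum_{\mcal{S}\subseteq\mcal{C}}(-1)^{|\mcal{C}\setminus\mcal{S}|}\log\pi_{\mcal{S}}.
\label{eq:ident}
\end{equation}

\emph{Linearization.} Define
\[
\zeta=\sum_{\mcal{S}\subseteq\mcal{C}}(-1)^{|\mcal{C}\setminus\mcal{S}|}\,1\{x_{\Ni}=a^{\mcal{S}}\}/\pi_{\mcal{S}} .
\]
The signs sum to zero, so $\EE\zeta=0$. Also $\|\zeta\|\le C$. Let $n$ be binomial with parameters $T$ and $\pi\ge\alpha^{d+1}$, and let $y=(n+1)/(T\pi)$. Then $0\le y-1-\log y\le(y-1)^2/y$ and $\EE(y-1)^8\le C/T^4$. Moreover $\EE y^{-4}\le24$, because $\EE\prod_{k=1}^4(n+k)^{-1}\le(T\pi)^{-4}$. By Cauchy--Schwarz, $\EE(y-1-\log y)^2\le C/T^2$. Applying this to each count in~\eqref{eq:donehop} gives
\[
\hat\theta^{(0)}-\theta=\frac1TS\zeta+R_0,\qquad\EE R_0^2\le C/T^2 .
\]

\emph{The efficient part.} Differentiating~\eqref{eq:ident} with respect to $\theta_{\mcal{C}',a'}$ shows that the covariance of $\zeta$ with $1\{x_{\mcal{C}'}=a'\}$ is one if $(\mcal{C}',a')=(\mcal{C},a)$ and zero otherwise. So the projection $\ell$ of $\zeta$ onto $\mathbb{L}$ has mean zero and
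\[
\|\ell\|^2=(\mbf{F}^{-1})_{(\mcal{C},a),(\mcal{C},a)}\ge1/\Var(1\{x_{\mcal{C}}=a\})\ge4 .
\]

\emph{The remaining part.} Let $g=\zeta-\ell\in\mathbb{L}^\perp$. The operator $\mathsf{H}=\sum_j\mathsf{H}_j$ maps $\mathbb{L}^\perp$ to itself, and by Lemma~\ref{lem:hc} its eigenvalues there are at least $1/(C\kappa_P)$. Let $\phi=\mathsf{H}^{-1}g$ and $\psi_j=\mathsf{H}_j\phi$. Then
\[
\sum_j\psi_j=g,\qquad\sum_j\|\psi_j\|^2=\langle g,\mathsf{H}^{-1}g\rangle\le C\kappa_P .
\]
With $u_j=T^{-1}(\mathsf{I}-\mathsf{E}_j)S\psi_j$ and $R=R_0+T^{-1}\sum_j\mathsf{E}_jS\psi_j$, we obtain
\[
\hat\theta^{(0)}-\theta=\frac1TS\ell+\sum_ju_j+R .
\]
Here $\mathsf{O}_ju_j=u_j$ and $\sum_j\EE u_j^2\le T^{-1}\sum_j\|\psi_j\|^2\le C\kappa_P/T$. By Lemma~\ref{lem:leak}, $\EE R^2\le C\kappa_P/T^2$. The term $S\ell$ is constant along the process. Averaging over time and applying Lemma~\ref{lem:time},
\[
\Big(T\,\EE(\hat\theta^{(\tau)}-\theta)^2\Big)^{1/2}\le\|\ell\|+C\sqrt{\kappa_P/\tau}+C\sqrt{\kappa_P/T}.
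\]
Since $\|\ell\|\ge2$, the theorem follows.
\end{IEEEproof}

\end{document}
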